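\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\title{\bf\Large A log-star threshold for maxima of nonstationary random fields\\ with dependent missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

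\begin{quote}
{\bf Abstract:} Zheng and Tan (2023) studied the almost sure limit theorem for the maxima of complete and incomplete samples from a nonstationary random field, when observations go missing independently of one another. We ask how much of this independence is needed. Let the field, indexed by $\N^d$, satisfy conditions of type $\mathbf D$, $\mathbf D'$ and $\mathbf D^*$, and let the indicators of observation be stationary and independent of the field. We prove that the theorem holds, with a limit determined by the observed fraction, if the covariances of the indicators along the axes are bounded by a nonincreasing function $\rho$ with
$$\rho(2)+\rho(2^2)+\rho(2^{2^2})+\rho(2^{2^{2^2}})+\cdots<\infty .$$
For every nonincreasing $\rho$ for which this series diverges, there is a counterexample with an independent field. The critical rate is therefore $1/\log^*t$. If the indicators need not be stationary, it is $(\log\log t)^{-d}$. For stationary indicators we also show that the weak limit theorem holds for all such fields exactly when the spectral measure of the indicators has no atom away from the origin. This corrects a statement of Zheng and Tan.

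{\bf Key Words:} extreme value theory; nonstationary random fields; missing observations; almost sure limit theorem; weighted ergodic averages

{\bf AMS Classification:} Primary 60G70; secondary 60G60, 60F15, 37A30
\end{quote}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a stationary sequence, and let $v_n\le u_n$ be levels with $nP(X_1>u_n)\to\tau$ and $nP(X_1>v_n)\to\kappa$. Suppose that $X_i$ is recorded only when an indicator $\eps_i$ equals one, that the indicators are independent of the sequence, and that the recorded fraction tends in probability to $\lambda$. Write $M_n$ for the maximum of the first $n$ values and $\widetilde M_n$ for the maximum of the recorded ones among them. Under two-level forms of the conditions $D$ and $D'$ of Leadbetter et al.\ (1983),
\begin{equation}
P(\widetilde M_n\le v_n,\ M_n\le u_n)\to E\,G(\lambda),\qquad\text{where } G(t)=e^{-t\kappa-(1-t)\tau}. \tag{1.1}
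\end{equation}
This is due to Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and to Krajka (2011) for random $\lambda$. For constant $\lambda$, Tong and Peng (2011) obtained an almost sure version, in which the probability is replaced by a logarithmic average of indicators. Recent variants for stationary sequences are in Fang and Tan (2023) and Li and Tan (2023).

For nonstationary random fields, almost sure limit theorems for complete samples were given by Tan and Wang (2014) and Pereira and Tan (2017), and weak limits for incomplete samples by Panga and Pereira (2018). The work closest to ours is Zheng and Tan (2023). It states (1.1) for nonstationary fields on $\N^2$. It also states an almost sure version, for independent indicators and rectangles with $n_1=O(n_2)$. Remark 3.1 of that paper adds that, for Gaussian sequences, the indicators may be strongly mixing at the rate $(\log\log t)^{-1-\delta}$. Factors of this size are usual in almost sure limit theory; see Cs\'aki and Gonchigdanzan (2002).

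We call the family of indicators the \emph{mask}, and we ask how long its memory may be. When all sites have the same exceedance probability, only the number of recorded sites matters. For a nonstationary field their positions matter too, since the mask may fall into step with the sites at which an exceedance is more likely.

For stationary masks the answer lies far below the $\log\log$ scale. Put
$$\tw_0=1,\qquad \tw_{s+1}=2^{\tw_s},\qquad \log^*t=\min\{s:\tw_s\ge t\}.$$
Throughout, a \emph{rate} is a nonincreasing function $\rho:\N\to[0,\infty)$. Theorems 2.2 and 2.3 show that a covariance bound $\rho$ on a stationary mask guarantees the almost sure limit theorem, for all fields satisfying the conditions below, if and only if
\begin{equation}
\sum_{s\ge0}\rho(\tw_s)<\infty . \tag{1.2}
\end{equation}
Thus $(\log^*t)^{-1-\delta}$ suffices and $1/\log^*t$ does not. The gain comes from stationarity of the mask: without it the $\log\log$ scale is the right one (Theorem 2.4).

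The problem reduces to ergodic averages with arbitrary bounded weights. Their convergence in mean is governed by weak mixing (Jones, 1971). Conze (1973) proved pointwise convergence along sequences of positive lower density for systems with Lebesgue spectrum. Brokering Pinilla and Krause (2026) treat the dual problem, in which the system is arbitrary and a rate is imposed on the weights. Here the weights may change with the sample size, and pointwise convergence can fail even for Lebesgue spectrum (Example 2.2). The logarithmic averaging must therefore be used.

Our proof combines three classical tools. Random sampling, as in Maurey's empirical method (Pisier, 1981), reduces a logarithmic average to very few sample sizes. The maximal ergodic inequality lets us discard any set of frequencies of small spectral mass. Dirichlet's theorem, used as in Salem's work on thin sets (see Kahane, 1970, Chapter VII), shows that the resonant frequencies of a whole tower level of sample sizes are almost annihilated by one integer. Their total mass is then bounded by a single term of (1.2). We have not found condition (1.2) in earlier work on maxima or on weighted averages.

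We now fix the notation. Let $d\ge1$. For $\bn\in\N^d$ put $\R_\bn=\prod_{a=1}^d\{1,\dots,n_a\}$ and $|\bn|=n_1\cdots n_d$, and let $\|\cdot\|$ be the maximum norm. By $\bn\to\infty$ we mean $\min_an_a\to\infty$, and $\ll$ stands for $O(\cdot)$. A \emph{field} is a family $\mathbf X=\{X_\bi,\bi\in\N^d\}$ together with levels $v_{\bn,\bi}\le u_{\bn,\bi}$, $\bi\in\R_\bn$. We always assume that $p_{\bn,\bi}=P(X_\bi>v_{\bn,\bi})$ and $q_{\bn,\bi}=P(X_\bi>u_{\bn,\bi})$ satisfy
\begin{equation}
p_{\bn,\bi}\le \frac K{|\bn|},\qquad \sum_{\bi\in\R_\bn}p_{\bn,\bi}\to\kappa,\qquad \sum_{\bi\in\R_\bn}q_{\bn,\bi}\to\tau \tag{1.3}
\end{equation}
for some constants $K$ and $0<\tau\le\kappa$. For a nonrandom pattern $\xi\in\{0,1\}^{\N^d}$ and a set $\mathbf I\subseteq\R_\bn$, let
$$B^\xi_\bn(\mathbf I)=\{X_\bi\le u_{\bn,\bi}\text{ for all }\bi\in\mathbf I,\ \text{ and }X_\bi\le v_{\bn,\bi}\text{ for all }\bi\in\mathbf I\text{ with }\xi_\bi=1\}.$$
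The next two conditions are $d$-dimensional forms of those in Zheng and Tan (2023).

\head{Definition 1.1.} Condition $\mathbf D$ holds if there are positive integers $b_{\bn,a}$ and $m_{\bn,a}$, $1\le a\le d$, such that
$$b_{\bn,a}\to\infty,\qquad b_{\bn,a}m_{\bn,a}/n_a\to0,\qquad b_\bn\alpha_\bn\to0\qquad(\bn\to\infty).$$
Here $b_\bn=\prod_ab_{\bn,a}$, and $\alpha_\bn$ is the supremum of $|P(B^\xi_\bn(\mathbf I\cup\mathbf J))-P(B^\xi_\bn(\mathbf I))P(B^\xi_\bn(\mathbf J))|$ over all $\xi$ and all rectangles $\mathbf I,\mathbf J\subseteq\R_\bn$ whose projections on some axis $a$ are at distance at least $m_{\bn,a}$.

\head{Definition 1.2.} Cut the $a$th side of $\R_\bn$ into $b_{\bn,a}$ intervals whose lengths differ by at most one. This divides $\R_\bn$ into cells $\mathbf K_1,\dots,\mathbf K_{b_\bn}$. Condition $\mathbf D'$ holds if
$$\sum_{s=1}^{b_\bn}\ \sum_{\bi\ne\bj\in\mathbf K_s}P(X_\bi>v_{\bn,\bi},\,X_\bj>v_{\bn,\bj})\to0\qquad(\bn\to\infty).$$

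\section{Main results}

The mask $\eps=\{\eps_\bi\}$ is always independent of $\mathbf X$. Write $S_\bn=\sum_{\bi\in\R_\bn}\eps_\bi$ and $B_\bn=B^\eps_\bn(\R_\bn)$. For an array $x=(x_\bk)$ put
$$\LL_\bn(x)=\frac1{\log n_1\cdots\log n_d}\sum_{\bk\in\R_\bn}\frac{x_\bk}{|\bk|},$$
and let $\one_B$ denote the array $(\one_{B_\bk})$.

A stationary mask is understood to be strictly stationary on $\Z^d$; it need not be ergodic. Let $\mathcal I$ be its invariant $\sigma$-field and $\lambda=E(\eps_\bz\mid\mathcal I)$. By the Dunford--Zygmund ergodic theorem (Krengel, 1985, Section 6.1), $S_\bn/|\bn|\to\lambda$ a.s. With $\T=\mathbb R/\Z$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, the \emph{spectral measure} $\sigma$ of the mask is defined by
$$r(\bh):=E(\eps_\bz-\lambda)(\eps_\bh-\lambda)=\int_{\T^d}\chi(\bh\cdot\bx)\,\sigma(d\bx).$$
Centring at $\lambda$ removes the atom at the origin. If $\Cov(\eps_\bz,\eps_\bh)\to0$ along some axis, then $\lambda$ is constant and $r$ is the ordinary covariance.

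Our counterexamples use a simple model of heteroscedastic extremes. Fix $0<\tau<\kappa$ and nonrandom scales $c_\bi$ bounded away from $0$ and $\infty$, and put $C_\bn=\sum_{\bi\in\R_\bn}c_\bi$. The \emph{scale field} consists of independent variables with $P(X_\bi\le x)=e^{-c_\bi/x}$, $x>0$, and the levels $u_{\bn,\bi}=C_\bn/\tau$, $v_{\bn,\bi}=C_\bn/\kappa$. It satisfies (1.3), and
\begin{equation}
P(B_\bn\mid\eps)=G(\lambda^c_\bn),\qquad\text{where }\lambda^c_\bn=\frac1{C_\bn}\sum_{\bi\in\R_\bn}c_\bi\eps_\bi . \tag{2.1}
\end{equation}

\head{Theorem 2.1.} {\sl Let the mask be stationary. If $\sigma$ has no atoms, then every field satisfying $\mathbf D$ and $\mathbf D'$ obeys
$$\lim_{\bn\to\infty}P(B_\bn)=E\,G(\lambda).$$
If $\sigma$ has an atom, there is a scale field for which the limit exists and is strictly larger than $E\,G(\lambda)$.}

\medskip
The almost sure theorem needs one more condition on the field, and one on the mask.

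\head{Definition 2.1.} Condition $\mathbf D^*$ holds if there are $\delta>0$ and a function $0\le m(t)\ll t/\log t$ with the following property. Put $\mathbf M_{\bk\bl}=\{\bi:i_a\le k_a+m(l_a)\text{ for all }a\}$. Then
$$\big|\Cov\big(\one_{B^\xi_\bk(\R_\bk)},\one_{B^\xi_\bl(\R_\bl\setminus\mathbf M_{\bk\bl})}\big)\big|\ll\prod_{a=1}^d(\log\log l_a)^{-1-\delta},$$
uniformly in $\xi$ and in all $\bk,\bl$ with sufficiently large coordinates and $|\bk|<|\bl|$. A field satisfying $\mathbf D$, $\mathbf D'$ and $\mathbf D^*$ is called \emph{admissible}.

\medskip
Condition $\mathbf D^*$ is also modelled on Zheng and Tan (2023), who ask for $m(t)=o(t)$ and use $m(t)=\log t$ in their proofs. Every independent field satisfying (1.3) is admissible.

\head{Definition 2.2.} Let $\sigma_a$ be the image of $\sigma$ under $\bx\mapsto x_a$. A stationary mask satisfies condition $\mathbf T_a$ if $\sigma_a$ is absolutely continuous with respect to a finite positive measure $\nu$ on $\T$ such that $|\widehat\nu(t)|\le\rho(t)$, $t\ge1$, for some rate $\rho$ satisfying (1.2).

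\medskip
Taking $\nu=\sigma_a$, we see that $\mathbf T_a$ holds whenever
\begin{equation}
|r(t\mathbf e_a)|\le\rho(t)\quad(t\ge1)\qquad\text{for a rate $\rho$ satisfying (1.2)}, \tag{2.2}
\end{equation}
where $\mathbf e_a$ is the $a$th unit vector.

\head{Theorem 2.2.} {\sl Let the field be admissible and the mask stationary. If $\mathbf T_a$ holds for every $a$, in particular if (2.2) does, then
\begin{equation}
\lim_{\bn\to\infty}\LL_\bn(\one_B)=G(\lambda)=e^{-\lambda\kappa}e^{-(1-\lambda)\tau}\qquad a.s. \tag{2.3}
\end{equation}
If $\mathbf T_a$ holds for one $a$, then (2.3) holds as $\bn\to\infty$ subject to $\|\bn\|\le n_a^C$, for any fixed $C\ge1$.}

\head{Theorem 2.3.} {\sl Let $\rho$ be a rate with $\sum_s\rho(\tw_s)=\infty$, and let $0<\lambda<1$, $\beta>1$ and $0<\tau<\kappa$. There is a stationary mask, mixing in the sense of ergodic theory, with
$$P(\eps_\bz=1)=\lambda,\qquad|\Cov(\eps_\bz,\eps_\bh)|\le\rho(\|\bh\|)\quad\text{for all }\bh\ne\bz,$$
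and there is a scale field with $c_\bi\in\{1,\beta\}$, such that along the cubes $\bn=(n,\dots,n)$, almost surely,
$$\liminf_{n\to\infty}\LL_\bn(\one_B)=G\Big(\frac{\beta\lambda}{\beta\lambda+1-\lambda}\Big)<G\Big(\frac{\lambda}{\lambda+\beta(1-\lambda)}\Big)=\limsup_{n\to\infty}\LL_\bn(\one_B).$$}

\head{Remark 2.1.} 1) The limit in (2.3) is $G(\lambda)$, not $E\,G(\lambda)$. The two agree for independent indicators, because $\lambda$ is then constant by the zero-one law.\\
2) The first part of Theorem 2.2 places no restriction on the shape of $\R_\bn$.\\
3) As $\beta\to\infty$, the two limits in Theorem 2.3 approach $e^{-\kappa}$ and $e^{-\tau}$. These are the values for a sample that is fully recorded and for one that is not recorded at all.\\
4) Condition (1.2) is sharp among covariance bounds. We do not claim that $\mathbf T_a$ is necessary for an individual mask.

\medskip
For comparison, we give the threshold for masks that need not be stationary.

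\head{Theorem 2.4.} {\sl Let $\rho$ be a rate. Consider masks for which some random variable $\lambda\in[0,1]$ satisfies
\begin{equation}
|E(\eps_\bi-\lambda)(\eps_\bj-\lambda)|\le\rho(\|\bi-\bj\|)\qquad(\bi\ne\bj). \tag{2.4}
\end{equation}
(i) If $\sum_JJ^{d-1}\rho(2^{2^J})<\infty$, then (2.3) holds for every such mask and every admissible field.\\
(ii) If the series diverges, there are such a mask, with $\lambda=1/2$ and $S_\bn/|\bn|\to1/2$ a.s., and a scale field, for which $\LL_\bn(\one_B)$ almost surely has no limit as $\bn\to\infty$.}

\medskip
The first of the following examples shows that convergence of $S_\bn/|\bn|$ alone is not enough. The second shows that Theorem 2.2 does not come from a strong law for the mask.

\head{Example 2.1.} Let $d=2$. Take the scale field with $c_\bi=2+(-1)^{i_1+i_2}$, and let $\eps_\bi=1$ exactly when $i_1+i_2$ is even. The field is independent, and its exceedance probabilities are comparable from site to site. The indicators are constants, hence independent, and $S_\bn/|\bn|\to1/2$. But $\lambda_\bn^c\to3/4$. By (2.1) and Lemma 4.3 below, both $P(B_\bn)$ and $\LL_\bn(\one_B)$ tend to $G(3/4)\ne G(1/2)$. So Theorems 2.1 and 2.2 of Zheng and Tan (2023) need a further hypothesis. We do not use those theorems.

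\head{Example 2.2.} Let $d=1$, let $U,V$ be independent and uniform on $\T$, and let $\eps_i=1$ when $U+iV\in[0,1/2)$. This mask is stationary and pairwise independent, so (2.2) holds with $\lambda=1/2$ and $\rho=0$. Let the $X_i$ be independent with $P(X_i\le x)=e^{-1/x}$, let $\tau<\kappa$, and put
$$c_{k,i}=2+\cos\big(2\pi i\log\log(k+2)\big),\quad C_k=\sum_{i\le k}c_{k,i},\quad u_{k,i}=\frac{C_k}{\tau c_{k,i}},\quad v_{k,i}=\frac{C_k}{\kappa c_{k,i}}.$$
The sequence $\log\log(k+2)$ tends to infinity with increments $o(1/k)$. Along a random subsequence it therefore equals $V+o(1/k)$ modulo one. Since $V$ is a.s.\ irrational, equidistribution of $(iV)$ gives, along this subsequence,
$$P(B_k\mid\eps)=G\Big(\frac1{C_k}\sum_{i\le k}c_{k,i}\eps_i\Big)\to G\Big(\frac12+\frac{\sin2\pi U}{2\pi}\Big).$$
Thus $P(B_k\mid\eps)$ almost surely fails to converge to $G(1/2)$, although (2.3) holds.

\section{Applications}

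We list some masks covered by Theorem 2.2, and then a class of admissible Gaussian fields.

\head{Corollary 3.1.} {\sl For every admissible field, (2.3) holds for each of the following stationary masks.\\
(a) Each sequence $\{\eps_{t\mathbf e_a},t\in\Z\}$, $1\le a\le d$, is strongly mixing, at any rate. Here $\lambda=E\eps_\bz$.\\
(b) The mask is exchangeable. Here $\lambda$ is its de Finetti parameter.\\
(c) $\eps_\bi=\one_{\{\Gamma_\bi\le z\}}$, where $\Gamma$ is a stationary standard Gaussian field with $\Cov(\Gamma_\bz,\Gamma_{t\mathbf e_a})\ll(\log^*t)^{-1-\delta}$ for some $\delta>0$ and every $a$. Here $\lambda=\Phi(z)$.}

\medskip
For stationary masks, part (a) removes the mixing rate from Remark 3.1 of Zheng and Tan (2023). The next result uses a uniform version of their covariance condition for Gaussian fields.

\head{Theorem 3.1.} {\sl Let $\{X_\bi\}$ be a standard Gaussian field with levels satisfying (1.3). Suppose that its correlations satisfy $\varrho_0:=\sup_{\bi\ne\bj}|\varrho_{\bi\bj}|<1$ and, for some $\delta>0$,
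$$|\varrho_{\bi\bj}|\log(2+\|\bi-\bj\|)\ll\prod_{a=1}^d\psi(|i_a-j_a|),\qquad\text{where }\psi(t)=(\log\log(16+t))^{-1-\delta}.$$
Then the field is admissible. In particular, (2.3) holds for every stationary mask satisfying (2.2) for all $a$.}

\head{Remark 3.1.} Condition (1.2) remains sharp in Theorem 3.1. An increasing transformation at each site turns a scale field into independent standard normal variables with site-dependent levels, and it leaves the events $B_\bn$ unchanged.

\section{Auxiliary results and proofs}

Lemmas 4.1--4.3 remove the field from the problem. They follow the blocking and variance arguments of Leadbetter et al.\ (1983), Pereira and Tan (2017) and Zheng and Tan (2023), applied here to each fixed pattern. Lemmas 4.4--4.7 concern the mask.

Given a mask and a random variable $\lambda\in[0,1]$, put
$$w_{\bk,\bi}=\frac{|\bk|(p_{\bk,\bi}-q_{\bk,\bi})}K\in[0,1],\qquad Z_\bk=\frac1{|\bk|}\sum_{\bi\in\R_\bk}w_{\bk,\bi}(\eps_\bi-\lambda)\in[-1,1].$$

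\head{Lemma 4.1.} {\sl Under $\mathbf D$ and $\mathbf D'$, we have $|P(B_\bn\mid\eps)-G(\lambda)|\le K|Z_\bn|+o(1)$ as $\bn\to\infty$, where the $o(1)$ term is bounded and nonrandom.}

\head{Proof.} Fix a pattern $\xi$ and write $B(\mathbf I)=B^\xi_\bn(\mathbf I)$. The cells arise from $\R_\bn$ by $b_\bn-1$ successive cuts, each of which divides one rectangle into two rectangles $\mathbf I,\mathbf J$. If the cut is perpendicular to axis $a$, let $\mathbf I'$ be the layer of $\mathbf I$ of thickness $m_{\bn,a}$ next to $\mathbf J$. Deleting this layer and then restoring it gives
$$|P(B(\mathbf I\cup\mathbf J))-P(B(\mathbf I))P(B(\mathbf J))|\le\alpha_\bn+2K\,\#\mathbf I'/|\bn|.$$
Summing over the cuts, we obtain
$$\Big|P(B(\R_\bn))-\prod_sP(B(\mathbf K_s))\Big|\le b_\bn\alpha_\bn+2K\sum_a\frac{b_{\bn,a}m_{\bn,a}}{n_a}\to0 .$$
Let $\Lambda_s=\sum_{\bi\in\mathbf K_s}(\xi_\bi p_{\bn,\bi}+(1-\xi_\bi)q_{\bn,\bi})$, which is at most $2^dK/b_\bn$. By the Bonferroni inequalities,
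$$|P(B(\mathbf K_s))-e^{-\Lambda_s}|\le\Lambda_s^2+\sum_{\bi\ne\bj\in\mathbf K_s}P(X_\bi>v_{\bn,\bi},X_\bj>v_{\bn,\bj}).$$
The sum of these bounds tends to zero by $\mathbf D'$. Hence $P(B(\R_\bn))=\exp(-\sum_s\Lambda_s)+o(1)$ uniformly in $\xi$. For $\xi=\eps$,
$$\sum_s\Lambda_s=\lambda\sum_\bi p_{\bn,\bi}+(1-\lambda)\sum_\bi q_{\bn,\bi}+KZ_\bn .$$
The lemma follows from (1.3), since $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$. \qed

\medskip
For $\theta>1$ and $\bj\in\N^d$ let
$$\mathbf Q_\bj=\{\bk:\theta^{j_a/2}\le\log k_a\le\theta^{j_a}\text{ for all }a\}.$$
This set is nonempty when all $j_a$ are large, and for every $\bj$ when $\theta=4$. Let $\mu_\bj$ be the probability measure on $\mathbf Q_\bj$ proportional to $1/|\bk|$, and write $\mu_\bj(x)$ for the mean of an array $x$. Let $\bj(\bn)$ have as its $a$th coordinate the least $j_a$ with $\log n_a\le\theta^{j_a}$.

\head{Lemma 4.2.} {\sl As $\bn\to\infty$, uniformly over arrays with $|x_\bk|\le1$,
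$$|\LL_\bn(x)|\le\theta^d|\mu_{\bj(\bn)}(x)|+\theta^d-1+o(1),\qquad \LL_\bn(|x|)\le\theta^d\mu_{\bj(\bn)}(|x|)+o(1).$$
In particular, $\LL_\bn(x)\to0$ if $x$ is bounded and $x_\bk\to0$ as $\bk\to\infty$.}

\head{Proof.} Put $\bj=\bj(\bn)$ and give each $\bk$ the mass $(|\bk|\prod_a\log n_a)^{-1}$. Then $\R_\bn$ has mass $1+o(1)$. The rectangle $\R^+=\{\bk:\log k_a\le\theta^{j_a}\text{ for all }a\}$ contains $\R_\bn\cup\mathbf Q_\bj$ and has mass at most $\theta^d+o(1)$. The set $\R^+\setminus\mathbf Q_\bj$ has mass $O(\sum_a\theta^{-j_a/2})=o(1)$. Both inequalities follow. \qed

\head{Lemma 4.3.} {\sl Assume $\mathbf D^*$, let the mask be arbitrary, and put $\zeta_\bk=\one_{B_\bk}-P(B_\bk\mid\eps)$. Then $\LL_\bn(\zeta)\to0$ a.s.\ as $\bn\to\infty$.}

\head{Proof.} By independence and Fubini's theorem, we may take the mask to be a fixed pattern. Let $\bk,\bl$ have large coordinates, with $|\bk|<|\bl|$. Deleting the sites of $\mathbf M_{\bk\bl}$ changes $B_\bl$ on an event of probability at most $K\,\#(\R_\bl\cap\mathbf M_{\bk\bl})/|\bl|$. Therefore
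\begin{equation}
|E\zeta_\bk\zeta_\bl|\ll\prod_a(\log\log l_a)^{-1-\delta}+\min_a\frac{k_a+m(l_a)}{l_a}. \tag{4.1}
\end{equation}

Fix $\theta>1$, let $\bj$ have large coordinates, and put $H=\theta^{\|\bj\|/2}$. Draw $\bk,\bl$ independently from $\mu_\bj$. Condition on all their coordinates except one coordinate $l_a$ with $j_a=\|\bj\|$. The event that $\log|\bl|$ and $\log|\bk|$ differ by at most $H$ confines $\log l_a$ to an interval of length $2H$. It therefore has probability $O(H/H^2)=O(1/H)$.

If instead $\log|\bl|>\log|\bk|+H$, then $l_a\ge e^{H/d}k_a$ for some $a$, and the minimum in (4.1) is $O(1/H)$. The remaining case is symmetric. Also $\log\log l_a\gg j_a$ on $\mathbf Q_\bj$. Hence
$$E\,\mu_\bj(\zeta)^2\ll\prod_aj_a^{-1-\delta}+\theta^{-\|\bj\|/2}.$$
This is summable in $\bj$, so $\mu_\bj(\zeta)\to0$ a.s.\ as $\bj\to\infty$. Lemma 4.2 gives $\limsup|\LL_\bn(\zeta)|\le\theta^d-1$ a.s. Now let $\theta\downarrow1$ along a sequence. \qed

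\medskip
For a stationary mask we work on its canonical space, with shifts $T^\bi$, and put $f=\eps_\bz-\lambda$. Define
$$A_\bk g=\frac1{|\bk|}\sum_{\bi\in\R_\bk}w_{\bk,\bi}\,g\circ T^\bi,\qquad W_\bk(\bx)=\frac1{|\bk|}\sum_{\bi\in\R_\bk}w_{\bk,\bi}\,\chi(\bi\cdot\bx),$$
so that $Z_\bk=A_\bk f$. We use two standard facts. First, the map $\chi(\bi\cdot\bx)\mapsto f\circ T^\bi$ extends to a linear isometry $\varphi\mapsto f_\varphi$ from $L^2(\sigma)$ into $L^2(P)$, and $A_\bk f_\varphi=f_{W_\bk\varphi}$. Second, the one-parameter ergodic maximal operator has norm at most $2$ on $L^2$ (Krengel, 1985, Section 1.6). Applying this in each coordinate, and using $|w_{\bk,\bi}|\le1$, gives
\begin{equation}
\big\|\sup_\bk|A_\bk g|\big\|_2\le2^d\|g\|_2\qquad(g\in L^2(P)). \tag{4.2}
\end{equation}

\head{Lemma 4.4.} {\sl For $0<\eta\le1$, the set $\{\bx\in\T^d:|W_\bk(\bx)|>\eta\}$ is covered by at most $4(2\pi d)^d\eta^{-d-2}$ boxes of the form $\prod_a[y_a-1/k_a,\,y_a+1/k_a]$.}

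\head{Proof.} Take $M$ points of the set such that any two are more than $1/k_a$ apart in some coordinate $a$. The boxes with half-widths $\eta/(4\pi dk_a)$ around these points are disjoint. Since $|\partial W_\bk/\partial x_a|\le2\pi k_a$, we have $|W_\bk|\ge\eta/2$ on each of them. By Parseval's identity,
$$M\,\frac{\eta^2}4\Big(\frac\eta{2\pi d}\Big)^d\frac1{|\bk|}\le\int_{\T^d}|W_\bk|^2\,d\bx\le\frac1{|\bk|}.$$
This bounds $M$. A maximal family of such points provides the cover. \qed

\head{Lemma 4.5.} {\sl Let $\rho$ be a rate, and let $\nu$ be a finite positive measure on $\T$ with $|\widehat\nu(t)|\le\rho(t)$ for $t\ge1$. Let $m\in\N$. If a Borel set $F$ is covered by $M$ arcs of radius $(20m)^{-M-2}$, then
$$\nu(F)\le2\nu(\T)/m+2\rho(m).$$}

\head{Proof.} Put $Q=20m$, and let $y_1,\dots,y_M$ be the centres of the arcs. Apply Dirichlet's theorem on simultaneous approximation to $my_1,\dots,my_M$. It yields a multiple $q$ of $m$, with $m\le q\le mQ^M$, such that each $qy_i$ is within $1/Q$ of an integer. For $x\in F$, the number $qx$ is then within $1/Q+m/Q^2\le1/(10m)$ of an integer. So $\varphi(x)=m^{-1}\sum_{l=1}^m\chi(lqx)$ has real part at least $\cos(\pi/5)>2^{-1/2}$ on $F$. Consequently
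$$\nu(F)\le2\int|\varphi|^2d\nu\le\frac2{m^2}\sum_{l,l'=1}^m|\widehat\nu((l-l')q)|\le\frac{2\nu(\T)}m+2\rho(m).$$
This proves the lemma. \qed

\head{Lemma 4.6.} {\sl Let $\nu$ and $\rho$ be as in Lemma 4.5, and assume (1.2). Let $C\ge1$, and for each $J\ge1$ let $F_J$ be a union of at most $CJ^C$ arcs of radius $\exp(-2^J)$. Then $\nu(\limsup_JF_J)=0$.}

\head{Proof.} Put $g(m)=\lceil2^{\sqrt m}\rceil$. The union of the $F_J$ with $m\le J\le g(m)$ is covered by $M\le Cg(m)^{C+1}$ arcs of radius $\exp(-2^m)$. For large $m$ we have $(M+2)\log(20m)\le2^m$, so Lemma 4.5 applies to this union. For large $m$ we also have $g(m)\ge m$ and $g(g(m))\ge2^m$. Using the bound at $m$ and at $g(m)$, we get
$$\nu\Big(\bigcup_{m\le J\le2^m}F_J\Big)\le\frac{4\nu(\T)}m+4\rho(m).$$
Take $m=\tw_s$. The right side is summable in $s$ by (1.2), and the Borel--Cantelli lemma completes the proof. \qed

\head{Lemma 4.7.} {\sl Let a stationary mask satisfy $\mathbf T_a$, and take $\theta=4$. Put $\mathcal J_J=\{\bj\in\N^d:j_a=\|\bj\|=J\}$. Then
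$$\lim_{J\to\infty}\ \max_{\bj\in\mathcal J_J}\mu_\bj(|Z|)=0\qquad a.s.$$}

\head{Proof.} \emph{Step 1: reduction to few sample sizes.} For $\bj\in\mathcal J_J$, draw $J^{d+1}$ indices independently from $\mu_\bj$. Let $D_\bj$ be the difference between $\mu_\bj(|Z|)$ and the average of $|Z_\bk|$ over the drawn indices. For each realization of the mask, $D_\bj$ has mean square at most $J^{-d-1}$ with respect to the draw. By Fubini's theorem we can fix a nonrandom list of $J^{d+1}$ indices in $\mathbf Q_\bj$ for which $ED_\bj^2\le J^{-d-1}$, the expectation now being over the mask.

Since $\#\mathcal J_J=J^{d-1}$, the sum of $ED_\bj^2$ over all $J$ and all $\bj\in\mathcal J_J$ is finite. Hence $\max_{\bj\in\mathcal J_J}|D_\bj|\to0$ a.s. Let $\mathcal K_J$ be the union of the lists for $\bj\in\mathcal J_J$. Then $\#\mathcal K_J\le J^{2d}$, every $\bk\in\mathcal K_J$ has $k_a\ge\exp(2^J)$, and it suffices to prove that
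$$Z^*:=\limsup_{J\to\infty}\ \max_{\bk\in\mathcal K_J}|A_\bk f|=0\qquad a.s.$$

\emph{Step 2: the resonant frequencies have small mass.} Apply Lemma 4.4 with $\eta=J^{-d-1}$ to each $\bk\in\mathcal K_J$, and project the boxes on axis $a$. We obtain a union $F_J$ of $O(J^{2d+(d+1)(d+2)})$ arcs of radius $\exp(-2^J)$ such that
\begin{equation}
|W_\bk(\bx)|\le J^{-d-1}\qquad\text{whenever }\bk\in\mathcal K_J\text{ and }x_a\notin F_J. \tag{4.3}
\end{equation}
By Lemma 4.6 and absolute continuity, $\sigma_a(\limsup F_J)=0$. So the sets $U_N=\bigcup_{J\ge N}F_J$ satisfy $\sigma_a(U_N)\to0$ as $N\to\infty$.

\emph{Step 3: removal of these frequencies.} Fix $N$, and let $g=f_\varphi$, where $\varphi$ is the indicator of $\{\bx:x_a\in U_N\}$. Then $\|g\|_2^2=\sigma_a(U_N)$. By (4.3),
$$\sum_{J\ge N}\sum_{\bk\in\mathcal K_J}E|A_\bk(f-g)|^2=\sum_{J\ge N}\sum_{\bk\in\mathcal K_J}\int_{\{x_a\notin U_N\}}|W_\bk|^2d\sigma\le\sum_{J\ge N}J^{2d}J^{-2d-2}<\infty .$$
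Thus $\max_{\bk\in\mathcal K_J}|A_\bk(f-g)|\to0$ a.s., and so $Z^*\le\sup_\bk|A_\bk g|$ a.s. By (4.2), $\|Z^*\|_2\le2^d\sigma_a(U_N)^{1/2}$. Letting $N\to\infty$ gives $Z^*=0$ a.s. \qed

\head{Proof of Theorem 2.1.} Suppose that $\sigma$ has no atoms. By compactness, the largest $\sigma$-measure of a box with half-widths $1/n_a$ tends to zero as $\bn\to\infty$. Lemma 4.4 then gives
$$\limsup_{\bn\to\infty}EZ_\bn^2=\limsup_{\bn\to\infty}\int|W_\bn|^2d\sigma\le\eta^2$$
for every $\eta\in(0,1]$. The first assertion follows from Lemma 4.1.

Now suppose that $\sigma(\{\by\})>0$. Then $\by\ne\bz$. Take the scale field with $c_\bi=2+\cos(2\pi\,\bi\cdot\by)$, for which $C_\bn/|\bn|\to2$. Let $g=f_\varphi$, where $\varphi$ is the indicator of $\{\by\}$. Dominated convergence in $L^2(\sigma)$ shows that
$$\frac1{|\bn|}\sum_{\bi\in\R_\bn}\chi(-\bi\cdot\by)\,f\circ T^\bi\to g\qquad\text{in }L^2 .$$
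Hence $\lambda^c_\bn\to\lambda':=\lambda+\frac12\mathrm{Re}\,g$ in $L^2$, and $P(B_\bn)\to E\,G(\lambda')$ by (2.1). Since $E(\lambda^c_\bn\mid\mathcal I)=\lambda$, we have $E(\lambda'\mid\mathcal I)=\lambda$. Moreover $E(f\,\mathrm{Re}\,g)=\sigma(\{\by\})>0$, so $\lambda'$ is not a.s.\ equal to $\lambda$. As $G$ is strictly convex, the conditional Jensen inequality gives $E\,G(\lambda')>E\,G(\lambda)$. \qed

\head{Proof of Theorem 2.2.} By Lemmas 4.1--4.3, it suffices to show that $\LL_\bn(|Z|)\to0$ a.s. Assume $\mathbf T_a$ and take $\theta=4$. If $n_a=\|\bn\|$, then $\bj(\bn)\in\mathcal J_J$ with $J=\|\bj(\bn)\|$. Lemmas 4.2 and 4.7 therefore give $\LL_\bn(|Z|)\to0$ a.s.\ as $\bn\to\infty$ subject to $n_a=\|\bn\|$. Every $\bn$ meets this restriction for some $a$, which proves the first assertion.

If $\|\bn\|\le n_a^C$, let $\bn'$ be $\bn$ with its $a$th coordinate replaced by $\|\bn\|$. Then $\LL_\bn(|Z|)\le C\LL_{\bn'}(|Z|)$, and the second assertion follows. \qed

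\head{Proof of Theorem 2.3.} We build a mask that, at its $s$th stage, is periodic on a very large cube with a small probability $\gamma_s$. The cube is large enough for the scales $c_\bi$ to try out every periodic pattern inside it. A weight that runs through all candidate patterns is also used by Brokering Pinilla and Krause (2026).

\emph{Step 1: parameters.} Starting from $\omega_1=2$, define
$$M_s=2^{\omega_s^d},\qquad n_{s,l}=\omega_s^{\,\omega_s^l}\ \ (0\le l\le M_s),\qquad N_s=n_{s,M_s},\qquad L_s=2N_s,\qquad\omega_{s+1}=L_s^2 ,$$
and put $L_0=0$. Then $\omega_s$ divides $L_s$, $12L_s<\omega_{s+1}$, and $L_1+\dots+L_s\le2L_s$.

A fixed number of exponentiations takes $\omega_s$ beyond $\omega_{s+1}$, so $\omega_s\le\tw_{Cs}$ for some integer $C=C(d)$. Since $\rho$ is nonincreasing, it follows that $\sum_s\rho(\omega_{s+1})=\infty$. Let $\gamma_0\in(0,2^{-d-1}]$ be a constant, to be fixed in Step 3. Choose a nonincreasing sequence with
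$$\gamma_s\le\gamma_0\min(1,\rho(\omega_{s+1})),\qquad\gamma_s\to0,\qquad\sum_{s\ge1}\gamma_s=\infty .$$
If $\rho\to0$, take equality in the first relation. Otherwise take $\gamma_s=\gamma_0\min(1,\inf\rho)/s$.

\emph{Step 2: the mask.} Let $\eps^{(0)}$ consist of independent Bernoulli$(\lambda)$ variables on $\Z^d$. Independently of these, and independently for all $s\ge1$ and $\by\in\Z^d$, declare $\by$ an \emph{$s$-seed} with probability $\gamma_sL_s^{-d}$. At stage $s$, the \emph{cube} of a site $\by$ is $\by+\{0,\dots,L_s-1\}^d$. It is tiled by subcubes of side $\omega_s$.

If $\bx$ lies in the cube of no $s$-seed, put $\Delta_s(\bx)=\bz$. Otherwise let $\by$ be the lexicographically first $s$-seed whose cube contains $\bx$, and put, coordinatewise,
$$\Delta_s(\bx)=-\omega_s\lfloor(\bx-\by)/\omega_s\rfloor,\qquad\text{so that }\ \bx+\Delta_s(\bx)=\by+((\bx-\by)\bmod\omega_s).$$
Clearly $P(\Delta_s(\bx)\ne\bz)\le\gamma_s$.

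Let $R$ be an integer with $0<2R<\omega_s$. The function $\Delta_s$ is constant on $[-R,R]^d$ unless this box meets the cube of some $s$-seed without lying in a single one of its subcubes. The number of possible positions of such a seed is
$$(L_s+2R)^d-(L_s/\omega_s)^d(\omega_s-2R)^d\le C_1L_s^dR/\omega_s,$$
where $C_1$ depends only on $d$. Thus
\begin{equation}
P(\Delta_s\text{ is not constant on }[-R,R]^d)\le C_1\gamma_sR/\omega_s. \tag{4.4}
\end{equation}
Define recursively
$$\eps^{(s)}(\bx)=\eps^{(s-1)}\big(\bx+\Delta_s(\bx)-\Delta_s(\bz)\big).$$
Apply (4.4) with $R=L_{s-1}$, $s\ge2$, and the Borel--Cantelli lemma. Almost surely, $\eps^{(s)}=\eps^{(s-1)}$ on $[-L_{s-1},L_{s-1}]^d$ for all large $s$. Hence $\eps_\bx=\lim_s\eps^{(s)}(\bx)$ exists, and almost surely
\begin{equation}
\eps=\eps^{(s)}\text{ on }[-L_s,L_s]^d\quad\text{for all large }s. \tag{4.5}
\end{equation}
Note that $\eps_\bz=\eps^{(s)}(\bz)=\eps^{(0)}(\bz)$ for every $s$, so $P(\eps_\bz=1)=\lambda$.

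\emph{Step 3: stationarity, covariances and mixing.} Put $\tilde\eps^{(0)}=\eps^{(0)}$ and $\tilde\eps^{(s)}(\bx)=\tilde\eps^{(s-1)}(\bx+\Delta_s(\bx))$. The value $\tilde\eps^{(s)}(\bx)$ is a translation-equivariant function of the independent data at the sites within distance $2L_s$ of $\bx$. So $\tilde\eps^{(s)}$ is stationary, and its restrictions to sets more than $4L_s$ apart are independent.

By induction, $\eps^{(s)}$ has the same law as $\tilde\eps^{(s)}$. Indeed, given the $s$-seeds, translation by $\Delta_s(\bz)$ does not change the law of the stationary field $\eps^{(s-1)}$. The limit $\eps$ is therefore stationary.

If $\|\bx\|\le6L_s$, then (4.4) gives
\begin{equation}
P\big(\eps_\bx\ne\eps^{(s-1)}(\bx)\big)\le\sum_{t\ge s}P\big(\Delta_t(\bx)\ne\Delta_t(\bz)\big)\le2\gamma_s+6C_1\gamma_s\sum_{t>s}\frac{L_s}{L_{t-1}^2}\le C_2\gamma_s, \tag{4.6}
\end{equation}
where $C_2$ depends only on $d$. Fix $\gamma_0=\min(2^{-d-1},1/C_2)$. For $\bh\ne\bz$, choose $s\ge1$ with $5L_{s-1}<\|\bh\|\le5L_s$. Then $\eps^{(s-1)}(\bh)$ is independent of $\eps^{(s-1)}(\bz)=\eps_\bz$, and so
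$$|\Cov(\eps_\bz,\eps_\bh)|\le C_2\gamma_s\le\rho(\omega_{s+1})\le\rho(\|\bh\|).$$
Now let $\mathbf V\subset\Z^d$ be finite. For large $\|\bh\|$, the sets $\mathbf V$ and $\mathbf V+\bh$ lie in $[-6L_s,6L_s]^d$ and are more than $4L_{s-1}$ apart. By (4.6), two events determined by the mask on these two sets have covariance $O(\gamma_s\,\#\mathbf V)$, which tends to zero. So the mask is mixing, and $S_\bk/|\bk|\to\lambda$ a.s.

\emph{Step 4: the mask is periodic infinitely often.} Let $\mathcal E_s$ be the event that exactly one $s$-seed has a cube meeting $[1,N_s]^d$, and that this cube contains $[1,N_s]^d$. At least $N_s^d$ sites have a cube containing this box, and at most $(2L_s)^d$ have a cube meeting it. Hence
$$P(\mathcal E_s)\ge N_s^d\gamma_sL_s^{-d}(1-2^d\gamma_s)\ge2^{-d-1}\gamma_s .$$
The events $\mathcal E_s$ are independent, so infinitely many of them occur a.s. On $\mathcal E_s$, the value $\eps^{(s)}(\bx)$ for $\bx\in[1,N_s]^d$ depends only on $\bx\bmod\omega_s$. By (4.5), almost surely the same is true of $\eps$ for infinitely many $s$. Call these stages \emph{periodic}.

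\emph{Step 5: the field.} List the functions $(\Z/\omega_s\Z)^d\to\{1,\beta\}$ as $c^{s,1},\dots,c^{s,M_s}$. The shells
$$\mathbf H_{s,l}=\{\bi\in\N^d:n_{s,l-1}<\|\bi\|\le n_{s,l}\},\qquad s\ge1,\ \ 1\le l\le M_s,$$
are disjoint. Put $c_\bi=c^{s,l}(\bi\bmod\omega_s)$ on $\mathbf H_{s,l}$, and $c_\bi=1$ elsewhere. These scales are nonrandom. For every $\bk$,
\begin{equation}
\frac{S_\bk}{S_\bk+\beta(|\bk|-S_\bk)}\le\lambda^c_\bk\le\frac{\beta S_\bk}{\beta S_\bk+|\bk|-S_\bk}. \tag{4.7}
\end{equation}
The two bounds tend a.s.\ to $\lambda_-=\lambda/(\lambda+\beta(1-\lambda))$ and $\lambda_+=\beta\lambda/(\beta\lambda+1-\lambda)$. Since $G$ is decreasing, all limit points of $\LL_\bn(G(\lambda^c))$ lie in $[G(\lambda_+),G(\lambda_-)]$.

At a periodic stage $s$, there is an $l$ such that $c_\bi=1+(\beta-1)\eps_\bi$ throughout $\mathbf H_{s,l}$. Take $\bn=(n_{s,l},\dots,n_{s,l})$, and consider the $\bk\in\R_\bn$ with $\min_ak_a\ge n_{s,l-1}^2$. Because $\log n_{s,l}=\omega_s\log n_{s,l-1}$, these indices carry mass $1-o(1)$ in $\LL_\bn$ as $s\to\infty$. For each of them, the part of $\R_\bk$ outside $\mathbf H_{s,l}$ has relative size at most $1/\omega_s$. So $\lambda^c_\bk$ is uniformly within $o(1)$ of the upper bound in (4.7). Along these cubes, $\LL_\bn(G(\lambda^c))\to G(\lambda_+)$.

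Choosing instead the $l$ with $c_\bi=\beta-(\beta-1)\eps_\bi$ on $\mathbf H_{s,l}$ gives the limit $G(\lambda_-)$. The theorem now follows from (2.1) and Lemma 4.3. \qed

\head{Proof of Theorem 2.4.} (i) By (2.4), $EZ_\bk^2\le\rho(m)+(2m)^d/|\bk|$ for every $m\in\N$. Take $\theta=4$, let $\|\bj\|=J\ge d$, and put $m=2^{2^{J-d}}$. Then $m^d\le2^{2^{J-1}}$, while $|\bk|\ge2^{2^J}$ on $\mathbf Q_\bj$. Hence
$$E\,\mu_\bj(|Z|)^2\le\rho(2^{2^{J-d}})+2^d\,2^{-2^{J-1}}.$$
At most $dJ^{d-1}$ indices $\bj$ have $\|\bj\|=J$, so these bounds are summable in $\bj$. Thus $\mu_\bj(|Z|)\to0$ a.s., and Lemmas 4.1--4.3 give (2.3).

(ii) Consider the disjoint blocks
$$\mathbf P_\bj=\{\bi:2^{2^{j_a-1}}<i_a\le2^{2^{j_a}}\text{ for all }a\},\qquad\bj\in\N^d,\ \ \min_aj_a\ge\|\bj\|/2 .$$
Mark them independently, with probabilities $\min(1,\rho(2^{2^{\|\bj\|}}))$. On each marked block, let the mask be one of the two checkerboards, chosen by a fair coin. Let all remaining indicators be independent fair coins. Two indicators are correlated only if they lie in the same block, and (2.4) follows with $\lambda=1/2$.

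Each marked block meets $\R_\bn$ in a rectangle, so it contributes at most $1/2$ to $|S_\bn-|\bn|/2|$. Only $o(|\bn|)$ blocks meet $\R_\bn$. Applying Hoeffding's inequality to the remaining sites, conditionally on the marks, and then the Borel--Cantelli lemma, we get $S_\bn/|\bn|\to1/2$ a.s.

The marking probabilities have a divergent sum. So each checkerboard a.s.\ occurs on infinitely many blocks, and $\bj\to\infty$ along them. Take the scale field with $c_\bi=2+(-1)^{i_1+\dots+i_d}$. For $\bk\in\mathbf P_\bj$, the set $\R_\bk\setminus\mathbf P_\bj$ has relative size at most $\sum_a2^{2^{j_a-1}}/k_a$. The mean of this bound over $\mathbf P_\bj$, with weights $1/|\bk|$, tends to zero. The corresponding block means of $G(\lambda^c_\bk)$ therefore have both $G(3/4)$ and $G(1/4)$ as limit points.

If $\LL_\bn(G(\lambda^c))$ converged as $\bn\to\infty$, inclusion and exclusion over the $2^d$ corners of $\mathbf P_\bj$ would make these block means converge to the same limit. So it does not converge, and (2.1) and Lemma 4.3 finish the proof. \qed

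\head{Proof of Corollary 3.1.} In (a) the covariances tend to zero along the axes, so $\lambda=E\eps_\bz$. A bounded, strongly mixing stationary sequence has trivial remote past, and hence a spectral density (Ibragimov and Linnik, 1971, Chapter 17). Thus $\mathbf T_a$ holds with $\nu$ equal to Lebesgue measure and $\rho=0$. In (b), de Finetti's theorem gives $r(\bh)=0$ for $\bh\ne\bz$. In (c), the standard bound $|\Cov(\eps_\bz,\eps_\bh)|\le|\Cov(\Gamma_\bz,\Gamma_\bh)|$ gives $\lambda=\Phi(z)$ and (2.2). \qed

\head{Proof of Theorem 3.1.} For large $|\bk|$, define $z_\bk>0$ by $1-\Phi(z_\bk)=K/|\bk|$. Then $u_{\bk,\bi}\ge v_{\bk,\bi}\ge z_\bk$ and $e^{-z_\bk^2/2}\ll\sqrt{\log|\bk|}/|\bk|$. Let $|\bk|\le|\bl|$, and let $\mathbf I\subseteq\R_\bk$ and $\mathbf J\subseteq\R_\bl$ be disjoint. By the Normal Comparison Lemma (Leadbetter et al., 1983, Theorem 4.2.1), the covariance of the indicators of $B^\xi_\bk(\mathbf I)$ and $B^\xi_\bl(\mathbf J)$ is $O(\Sigma_{\bk\bl})$, where
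$$\Sigma_{\bk\bl}=\sum_{\substack{\bi\in\R_\bk,\ \bj\in\R_\bl\\ \bi\ne\bj}}|\varrho_{\bi\bj}|\exp\Big(-\frac{z_\bk^2+z_\bl^2}{2(1+|\varrho_{\bi\bj}|)}\Big)\ll\sum_{\substack{\bi\in\R_\bk,\ \bj\in\R_\bl\\ \bi\ne\bj}}\frac{|\varrho_{\bi\bj}|\log|\bl|}{(|\bk||\bl|)^{1/(1+|\varrho_{\bi\bj}|)}} .$$
Define $\gamma>0$ by $2d\gamma=(1-\varrho_0)/(1+\varrho_0)$. The pairs with $\|\bi-\bj\|\le|\bl|^\gamma$ number $O(|\bk||\bl|^{d\gamma})$, and they contribute $O(|\bl|^{-d\gamma}\log|\bl|)$.

For the other pairs, $|\varrho_{\bi\bj}|\log|\bl|\ll\prod_a\psi(|i_a-j_a|)\le1$, so the denominator is at least a constant times $|\bk||\bl|$. Since $\psi$ is decreasing and slowly varying, these pairs contribute
$$\ll\prod_a\frac2{l_a}\sum_{t=0}^{l_a-1}\psi(t)\ll\prod_a\psi(l_a).$$
Hence $\Sigma_{\bk\bl}\ll\prod_a\psi(l_a)$.

This gives $\mathbf D^*$ with $m\equiv0$. It also gives $\mathbf D$, with $m_{\bn,a}=1$ and $b_{\bn,a}=\lfloor\log\log(16+n_a)\rfloor$. Finally, the comparison lemma applied to pairs bounds the sum in Definition 1.2 by
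$$\sum_s\Big(\sum_{\bi\in\mathbf K_s}p_{\bn,\bi}\Big)^2+O(\Sigma_{\bn\bn})\le\frac{2^dK^2}{b_\bn}+o(1)\to0 .$$
So the field is admissible, and Theorem 2.2 applies. \qed

\end{document}
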